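# Multi-class active learning with one geometry per class

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric active learning is known to beat passive learning when all class probabilities are smooth in a single known metric. We determine what happens when different classes are smooth in different metrics, and to different degrees. For a general matrix of smoothness exponents, we give an explicit formula for the minimax label complexity under Tsybakov noise, up to logarithmic factors. The saving on a class is governed by the smoothness of the *other* classes. With two classes the classical gain is always available. With three or more it can take any smaller value, including zero. A single algorithm, `MMAL`, attains the formula without knowing the exponents or the metrics. It learns the metrics from any VC family, at an additive cost that is also optimal. No density or doubling assumption is used.

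## 1 Introduction

An active learner receives unlabeled points and pays for the labels it chooses to see. Consider smoothness $\alpha\le 1$, dimension $d$ and margin exponent $\beta$. Reaching excess risk $\epsilon$ takes about $\epsilon^{-(2\alpha+d)/(\alpha(\beta+1))}$ random labels, but only $\epsilon^{-(2\alpha+d-\alpha\beta)/(\alpha(\beta+1))}$ chosen ones (Minsker, 2012; Locatelli et al., 2017). Ndjia Njike and Siebert (2022) carried the second bound to $M$ classes and doubling marginals, with smoothness measured through the probability of balls.

Their assumption says that one known metric suits every class. With two classes, a metric that suits one class suits the other, because the probabilities sum to one. With more classes this is a real restriction: colour may identify one class and shape another. The suitable metrics are also rarely known in advance. We ask how much of the benefit of active learning survives.

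Suppose that class $y$ has smoothness exponent $\gamma_{ry}$ in a metric $\rho_r$. In the classical setting this exponent is $\alpha/d$. Let $\gamma_r$ be the exponent that all classes share in $\rho_r$, and define

$$q(\beta)=\text{the second largest, over the classes } y,\text{ of }\ \min_r\frac{1-\beta\gamma_r}{\gamma_{ry}}.$$

We prove the following, up to logarithmic factors.

- The minimax label complexity is $\epsilon^{-(2+q(\beta))/(\beta+1)}$ for active learning and $\epsilon^{-(2+q(0))/(\beta+1)}$ for passive learning.
- In particular, suppose $M\ge3$ and each class is $\alpha$-smooth in its own metric and $\alpha'$-smooth in the others. The active exponent is then $(2\alpha+d-\alpha'\beta)/(\alpha(\beta+1))$. The classical exponent thus contains two different kinds of smoothness, and only the shared one produces a gain.
- Not knowing the metrics adds a term of parametric type to the label complexity, and we determine this term.

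Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the algorithm, Section 5 states the results, and Section 6 works out examples. Section 7 concludes. The longer proofs are in the Supplementary Materials.

## 2 Related works

**Active learning.** Querying in a shrinking region of small estimated margin is the strategy of Minsker (2012) and Locatelli et al. (2017). For Hölder exponents $\alpha>1$, the latter obtain the gain $(\alpha\wedge1)\beta$. This is the closest precedent we know for two smoothness exponents in one rate. Zhu and Nowak (2022) learn the representation with neural networks, and their excess-risk bound carries a disagreement coefficient. Hanneke and Yang (2015) give minimax bounds for VC classes of binary classifiers. Our additive term has the form of their rate, and our lower bound for it follows their star constructions.

**Nearest neighbors.** Smoothness relative to the marginal is due to Chaudhuri and Dasgupta (2014). Active neighborhood methods for a given metric appear in Kontorovich et al. (2016), Hanneke (2018), Rittler and Chaudhuri (2023) and Dasgupta and Freund (2023). For two classes and one metric, Ndjia Njike and Siebert (2021) give an adaptive algorithm and a lower bound. Our neighborhoods use the shared-neighbor idea of Jarvis and Patrick (1973). Our way of combining them adapts fixed-point forecasting (Vovk et al., 2005; Blum and Mansour, 2007).

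**Multiclass classification.** The closest work is Ndjia Njike and Siebert (2022). It treats one known metric, equal known exponents and a doubling marginal, and suggests that its rate is minimax. Kpotufe et al. (2022) show that ties between Bayes labels can remove the gain of active learning. Our mechanism is different, since the Bayes label is almost surely unique in all our constructions. Class-specific metrics are used in practice (Weinberger and Saul, 2009), but we know of no active learning theory for them.

## 3 Notations and assumptions

### 3.1 General notations

Let $P$ be a distribution on $\mathcal X\times\{1,\dots,M\}$ with marginal $P_X$. Its regression function $\eta_y(x)=P(Y=y\mid X=x)$ takes values in the simplex $\Omega\subset\mathbb R^M$, whose vertices are $\mathbf e_1,\dots,\mathbf e_M$. The excess risk of a classifier $f$ is

$$\mathcal E(f)=E\big[\max_y\eta_y(X)-\eta_{f(X)}(X)\big].$$

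For $u\in\Omega$, let $\zeta(u)$ be the gap between its two largest coordinates. Then $|\zeta(u)-\zeta(u')|\le2\|u-u'\|_\infty$. We abbreviate $\zeta(\eta(x))$ to $\zeta(x)$.

The learner is given a family $\mathcal F$ of functions $\rho:\mathcal X^2\to[0,\infty)$. We call them metrics, although the upper bound uses neither symmetry nor the triangle inequality. Let $K=|\mathcal F|\le\infty$. Let $v\ge1$ bound the VC dimension of the sets

$$\{(x,z,z'):\rho(x,z)\le\rho(x,z')\},\qquad\rho\in\mathcal F.$$

For finite $\mathcal F$ we can take $v=\max(1,\log_2K)$. As usual, $\mathcal F$ is assumed regular enough for all events below to be measurable.

### 3.2 Assumptions

**Assumption 1** (margin). There are $\beta\ge0$ and $C\ge1$ such that

$$P_X(\zeta\le t)\le Ct^\beta\quad\text{for all }t>0.\tag{H1}$$

**Assumption 2** (classwise smoothness). Let $\Gamma=(\gamma_{ry})\in[0,1]^{V\times M}$ and $L\ge1$. There are $\rho_1,\dots,\rho_V\in\mathcal F$ and a set $\mathcal X_0$ of full measure such that, for all $r,y$ and all $x,z\in\mathcal X_0$,

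$$|\eta_y(x)-\eta_y(z)|\le L\,P_X\big(\{z':\rho_r(x,z')<\rho_r(x,z)\}\big)^{\gamma_{ry}}.\tag{H2}$$

A zero entry imposes no condition. We use open balls, as Chaudhuri and Dasgupta do. For a doubling marginal on a metric space, the version with closed balls implies (H2) with a larger $L$.

Since $\sum_y\eta_y=1$, the smallest entry of a row can be raised to the second smallest, at the price of replacing $L$ by $ML$. We therefore assume that $\gamma_r:=\min_y\gamma_{ry}$ is attained at least twice in each row. Define

$$q_y(\beta)=\min_r\frac{1-\beta\gamma_r}{\gamma_{ry}},\qquad q(\beta)=\text{the second largest of }q_1(\beta),\dots,q_M(\beta),\tag{1}$$

where ties count with multiplicity and division by zero gives $\infty$.

Throughout, we assume that $q(\beta)<\infty$ and that $\beta\gamma_{ry}<1$ for all $r,y$. The latter is the usual condition $\alpha\beta<d$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $(\Gamma,\beta,L,C)$.

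### 3.3 Active learning procedure

The learner sees the instances of an i.i.d. pool drawn from $P$. It sequentially requests at most $n$ of their labels and then returns a classifier. Our lower bounds allow a pool of any size and knowledge of $P_X$.

### 3.4 Specific notations

Given $n$ and $\epsilon,\delta\in(0,1/2)$, set

$$J=\lceil\log_2n\rceil,\qquad m=\Big\lfloor\frac n{2J+2}\Big\rfloor,\qquad\epsilon'=\frac{\epsilon}{64(J+1)},\qquad b=\lceil1/\epsilon'\rceil.$$

Let $A_0$ be a large absolute constant. Let $N\ge3$ be the least integer for which

$$k_0:=\frac{\delta N}{nb}\ge A_0Mv\log N.$$

For $0\le j\le J$, put

$$t_j=2^{-j},\qquad s_j=\frac{t_j}{32M},\qquad h_j=\lceil2s_j^{-2}\log N\rceil.$$

The pool consists of reference points $Z_1,\dots,Z_{2N}$ and of $n$ *blocks* of $b$ points each. Its size is $\tilde O(vn/(\epsilon\delta))$. In the analysis we also write $\Delta=\epsilon^{1/(\beta+1)}$.

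## 4 The MMAL algorithm

A *band* is a map $Q$ that assigns a nonempty closed convex set $Q(x)\subset\Omega$ to each $x$. It is *correct* if $\eta(x)\in Q(x)$ almost surely. `MMAL` (Multi-Metric Active Learning) lets every metric propose bands for every class, all from the same labels. Most of these bands are wrong. The algorithm does not try to identify the correct ones, and instead builds an estimate that is close to all of them.

**Algorithm 1: `MMAL`.** *Input:* the pool, $\mathcal F$, $n$, $\epsilon$, $\delta$.

1. Group the metrics that give the same comparisons on all triples from $Z_1,\dots,Z_{2N}$. Let $\widehat{\mathcal F}$ contain one representative of each group. Set $U_0=\mathcal X$ and $\mathcal Q=\emptyset$.
2. For $j=0,\dots,J$:
   - In each of $m$ fresh blocks, request the label of the first point lying in $U_j$, if there is one. Call these points *exploration points*.
   - Add the output of `Bands`$(j)$ to $\mathcal Q$.
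   - Compute $\hat\eta_j=$ `Reconcile`$(\mathcal Q,U_j)$.
   - If $j<J$, set $U_{j+1}=\{x\in U_j:\zeta(\hat\eta_j(x))\le t_j\}$. If $j=J$, set $U_{J+1}=\emptyset$.
   - On $U_j\setminus U_{j+1}$, set $\hat f(x)=\arg\max_y\hat\eta_{j,y}(x)$.

*Output:* $\hat f$.

The algorithm requests at most $2m(J+1)\le n$ labels.

### 4.1 Bands subroutine

Fix $\rho\in\widehat{\mathcal F}$ and a power of two $k\le N$. Let $a(x)$ be the least index $a\le N$ minimizing $\rho(x,Z_a)$. Let $B_a$ be the smallest ball $\{z:\rho(Z_a,z)\le s\}$ that contains at least $k$ of $Z_1,\dots,Z_N$, and let $I_a=\{a'\le N:Z_{a'}\in B_a\}$. The *patch* of $a$ is

$$S_a=B_a\cup\{z:I_{a(z)}\cap I_a\ne\emptyset\}.$$

`Bands`$(j)$ returns one band for each triple $(\rho,k,y)$. If fewer than $h_j$ exploration points from rounds $0,\dots,j$ lie in $S_{a(x)}$, it sets $Q(x)=\Omega$. Otherwise, let $\bar Y(x)$ be the frequency of class $y$ among the first $h_j$ of these points. It then sets

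$$Q(x)=\{u\in\Omega:|u_y-\bar Y(x)|\le2s_j\}.$$

By counting and by Sauer's lemma, at all times

$$|\mathcal Q|\lesssim K\log^2N,\qquad\log|\mathcal Q|\lesssim v\log N.\tag{2}$$

### 4.2 Reconcile subroutine

Distances and projections $\Pi$ in $\mathbb R^M$ are Euclidean.

**Algorithm 2: `Reconcile`$(\mathcal Q,U)$.** Start with weights $\omega(Q)=1$. For $l=1,\dots,m$:

1. Let $u_l(x)$ be the minimizer of least norm of $\sum_Q\omega(Q)\operatorname{dist}(u,Q(x))^2$ over $u\in\Omega$.
2. Take a fresh block. If it misses $U$, go to the next $l$.
3. With probability $1/2$, let $X$ be the first point of the block in $U$. Otherwise draw $Q'\in\mathcal Q$ uniformly, and let $X$ maximize $\operatorname{dist}(u_l(x),Q'(x))$ among the points of the block in $U$.
4. Request the label $Y$ of $X$. With $u=u_l(X)$, multiply each $\omega(Q)$ by
$$1+\tfrac18\big\langle\Pi_{Q(X)}u-u,\ \mathbf e_Y-u\big\rangle.$$

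Return $\hat\eta=\frac1m\sum_lu_l$.

## 5 Theoretical properties of MMAL

### 5.1 Main idea

We first explain formula (1) informally. To reach excess risk $\epsilon$, it suffices to know $\eta$ to within about $\Delta$ where $\zeta\lesssim\Delta$, and more coarsely elsewhere. For class $y$ and metric $\rho_r$, this takes $\Delta^{-2}$ labels per neighborhood of mass $p=\Delta^{1/\gamma_{ry}}$.

Across such a neighborhood the other classes, and hence the margin, can move by $p^{\gamma_r}$. By (H1), the neighborhoods that touch the decision boundary can therefore fill a mass $p^{\beta\gamma_r}$. Their number is

$$p^{\beta\gamma_r-1}=\Delta^{-(1-\beta\gamma_r)/\gamma_{ry}}.$$

Each class uses its cheapest metric. The most expensive class is obtained by subtraction.

### 5.2 Preliminary result

Suppose the points of the blocks have law $\mu$. Since $(1-x)^b\le1/(1+bx)$, for any sets $S$ and $U$,

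$$\Pr(\text{the block meets }U\text{ and its first point in }U\text{ lies in }S)\ge\frac{\mu(S\cap U)}{\mu(U)+1/b}.\tag{3}$$

**Proposition 5.1.** *Let $Q\in\mathcal Q$ be correct, let $\hat\eta$ be the output of* `Reconcile`$(\mathcal Q,U)$*, and put $d_Q(x)=\mathbb 1_U(x)\operatorname{dist}(\hat\eta(x),Q(x))$. With probability at least $1-N^{-4}$,*

$$\frac{\int d_Q^2\,d\mu}{\mu(U)+1/b}+\frac1{|\mathcal Q|}\int\max_{i\le b}d_Q(x_i)^2\,d\mu^{\otimes b}\le\frac{32\log(N^4|\mathcal Q|)}m.$$

*Proof.* Fix a step and let $u=u_l(X)$. Let $\bar u\in\Omega$ be the $\omega$-weighted mean of the projections of $u$ onto all the bands at $X$. The gradient of the objective at $u$ is a positive multiple of $u-\bar u$. Optimality gives $\langle u-\bar u,\bar u-u\rangle\ge0$, so $u=\bar u$.

The update therefore preserves the sum of the weights. Every update factor is at least $3/4$, so $0<\omega(Q)\le|\mathcal Q|$ at all times.

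For the correct band $Q$, put $g=\Pi_{Q(X)}u-u$ and $\xi=\frac18\langle g,\mathbf e_Y-u\rangle$. Since $\eta(X)\in Q(X)$, the projection inequality gives $\langle g,\eta(X)-u\rangle\ge\|g\|^2$. Also $\xi^2\le\|g\|^2/32$. Taking the expectation over $Y$,

$$E\frac1{1+\xi}\le1-E\xi+2E\xi^2\le1-\frac{\|g\|^2}{16}.$$

Let $\pi_l$ be the expectation of $\|g\|^2$ given the earlier steps, with $g=0$ if no label is requested. Then $\exp(\frac1{16}\sum_{l'\le l}\pi_{l'})/\omega(Q)$ is a supermartingale that starts at 1. By Markov's inequality, $\sum_l\pi_l\le16\log(N^4|\mathcal Q|)$ with probability at least $1-N^{-4}$.

By (3) and the choice of $X$, the quantity $2\pi_l$ is at least the left side of the claim with $u_l$ in place of $\hat\eta$. That side is convex in $\hat\eta$, so averaging over $l$ finishes the proof. ∎

### 5.3 Main results

Define

$$\Lambda(\epsilon)=\Big(\frac1\epsilon\Big)^{\frac{2+q(\beta)}{\beta+1}}+v\,\Big(\frac1\epsilon\Big)^{\frac2{\beta+1}}\min\Big(K,\frac1\epsilon\Big)^{\frac{(\beta-1)_+}{\beta+1}}.\tag{4}$$

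**Theorem 5.1** (Label complexity of `MMAL`). *There is a constant $A=A(\Gamma,\beta,L,C)$ with the following property. If $P$ satisfies (H1) and (H2) and*

$$n\ge A\,\Lambda(\epsilon)\log^6\frac n{\epsilon\delta},$$

*then $\mathcal E(\hat f)\le\epsilon$ with probability at least $1-\delta$.*

The algorithm is not given $\Gamma$, $\beta$, $L$, $C$ or $\rho_1,\dots,\rho_V$.

**Theorem 5.2** (Lower bound). *Fix $\Gamma$ and $\beta$. Let $L,C$ be large enough and $\epsilon$ small enough, depending only on $(\Gamma,\beta)$. For every finite $K\ge V$ there are a space $\mathcal X$ and a family $\mathcal F$ of at most $K$ pseudometrics with the following property. Every active learner that achieves $\mathcal E\le\epsilon$ with probability $7/8$ under all $P$ satisfying (H1) and (H2) needs*

$$n\gtrsim\Lambda(\epsilon)/\log^{2V}(1/\epsilon),\qquad\text{where }v=\max(1,\log_2K).$$

*The bound given by the first term of (4) holds even if the learner is told $\rho_1,\dots,\rho_V$.*

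**Theorem 5.3** (Passive learning). *If the metrics and parameters are known, then $O\big(\epsilon^{-(2+q(0))/(\beta+1)}\log\frac1{\epsilon\delta}\big)$ random labels suffice for $\mathcal E\le\epsilon$ with probability $1-\delta$. In the worst case, in the sense of Theorem 5.2, order $\epsilon^{-(2+q(0))/(\beta+1)}$ random labels are necessary.*

With known metrics, active learning therefore improves the minimax exponent **if and only if $q(\beta)<q(0)$**.

## 6 Examples and discussion

### 6.1 The size of the gain

Since $\gamma_r\le\gamma_{ry}$, we always have $q(0)-\beta\le q(\beta)\le q(0)$. For $M=2$ the rows of $\Gamma$ are constant, so the gain is always the full $\beta$.

**One common metric.** For a single row with entries $\alpha/d$, we get $q(\beta)=d/\alpha-\beta$. With $K=1$ this is the rate of Ndjia Njike and Siebert (2022). It is minimax, and it needs neither doubling nor known parameters.

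**One metric per class.** Let $V=M\ge3$, with diagonal entries $\alpha/d$ and all other entries $\alpha'/d$, where $0\le\alpha'\le\alpha$. Then

$$q(0)=\frac d\alpha,\qquad q(\beta)=\frac{d-\alpha'\beta}\alpha.$$

The passive rate does not depend on $\alpha'$, while the gain in the exponent is proportional to it.

**Specialized against shared metrics.** Take $\alpha'=0$ above, and add a row with all entries equal to $\alpha_0/d$, where $0<\alpha_0<\alpha$. Then $q(0)=d/\alpha$ and $q(\beta)=\min(d/\alpha,\ d/\alpha_0-\beta)$. When $d/\alpha_0-\beta<d/\alpha$, the passive rate comes from the specialized metrics and the active rate comes from the rougher shared one. The best representation for passive learning can thus be the wrong one for active learning.

### 6.2 A Euclidean example

The gain can vanish without any unusual metric or marginal.

**Proposition 6.1.** *Let $M=4$, let $(x,z)$ be uniform on $[0,1]^d\times[0,1]$, and let*

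$$\eta(x,z)=\big(\tfrac14+\phi(x),\ \tfrac14-\phi(x),\ \tfrac14+\tfrac z4,\ \tfrac14-\tfrac z4\big).$$

*Here $\phi:[0,1]^d\to[0,\frac14]$ is unknown and $\alpha$-Hölder with constant 1, where $0<\alpha\le1$ and $\alpha<d$. Then (H1) holds with $\beta=1$. Every active learner that achieves $\mathcal E\le\epsilon$ with probability $7/8$ needs order $\epsilon^{-(2\alpha+d)/(2\alpha)}$ labels.*

By Theorem 5.3, passive learning achieves this up to a logarithm. The decision boundary is thin, but it passes above every $x$, so $\phi$ must be learned everywhere.

### 6.3 Learning the metrics

Let $\mathcal F=\{\|T(x-z)\|:T\in\mathbb R^{d\times D}\}$ on $\mathbb R^D$. Each comparison is the sign of a quadratic polynomial in $T$, so $v=O(dD)$ (Goldberg and Jerrum, 1995). Letting each class depend on its own unknown $d$-dimensional projection thus adds only $\tilde O\big(dD\,\epsilon^{-\max(1,\,2/(\beta+1))}\big)$ labels.

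In general, for $\beta\le1$, learning the metrics does not change the rate as long as $v\lesssim\epsilon^{-q(\beta)/(\beta+1)}$.

## 7 Conclusions and perspectives

The benefit of nonparametric active learning depends on how much geometry the classes share, and formula (1) measures this exactly. Knowing that geometry in advance affects only an additive term.

Several limitations remain. The general lower bounds are worst-case over spaces and families, so a particular family can be easier. We have not optimized the logarithms, the dependence on $M$, or the pool size. Finally, `MMAL` enumerates up to $\min(K,N^{O(v)})$ metrics, and an efficient version for large $v$ is open.

# Supplementary Materials

## A Missing proofs

### A.1 Notations and technical lemmas

For a metric $\rho$ and $0<p<1$, let $B(x;p)$ be the smallest ball $\{z:\rho(x,z)\le s\}$ of mass at least $p$. The open ball of the same radius has mass at most $p$. For $\rho=\rho_r$ and $x,z\in\mathcal X_0$, (H2) therefore gives

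$$z\in B(x;p)\ \Longrightarrow\ |\eta_y(x)-\eta_y(z)|\le Lp^{\gamma_{ry}}.\tag{5}$$

We use Chernoff's bound in the following form: a binomial variable with mean at least $2h$ is smaller than $h$ with probability at most $e^{-h/4}$.

**Lemma A.1** (Blumer et al., 1989). *Suppose a class of sets has at most $\Phi$ traces on any $2N$ points, and let $\tau\ge8/N$. The probability that some set of mass above $\tau$ contains none of $N$ i.i.d. points is at most $2\Phi\,2^{-\tau N/2}$.*

**Lemma A.2** (Testing). *Consider $g\ell$ disjoint regions, arranged in $g$ groups of size $\ell\ge2$. In each group, independently, one uniformly chosen region has sign $+$ and the others have sign $-$.*

*Suppose that the marginal does not depend on the signs. Suppose that the label law at $x$ depends only on the sign of the region containing $x$, if there is one. Suppose that the two possible laws are within Kullback–Leibler divergence $\chi$ of each other.*

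*If $n\le g\ell/(256\chi)$, then with probability at least $1/7$ any active learner misidentifies the positive region in at least $g/8$ groups.*

*Proof.* Fix a group, and halt the learner before it makes more than $8n/g$ requests in that group. Let $P_i$ be the joint law of the transcript and the signs of the other groups when region $i$ is positive. Let $P_0$ be this law when no region of the group is positive.

By the chain rule, $\sum_i\mathrm{KL}(P_0\|P_i)\le8n\chi/g$. By the inequalities of Pinsker and Jensen, the halted learner is right with probability at most

$$\frac1\ell+\sqrt{\frac{4n\chi}{g\ell}}\le\frac58.$$

The original learner exceeds $8n/g$ requests in at most $g/8$ groups. Its expected fraction of wrong groups is therefore at least $1/4$. A variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. ∎

### A.2 Detailed proof of Theorem 5.1

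Write $q=q(\beta)$. Fix a set $\mathcal Y'$ of $M-1$ classes with $q_y(\beta)\le q$. For each of them, fix a row attaining the minimum in (1). The budget condition implies $v\le n$, so $J\lesssim\log N\lesssim\log(n/(\epsilon\delta))$.

#### A.2.1 Geometry of the patches

**Lemma A.3.** *Fix a row $r$. With probability at least $1-N^{-2}$, there is a set $G_r\subset\mathcal X_0$ with $P_X(G_r^c)\le k_0/(16MN)$ such that the following hold for the representative of $\rho_r$ and every power of two $k\in[k_0,N]$.*

1. *If $x,z\in G_r$ and $z\in S_{a(x)}$, then $|\eta_y(x)-\eta_y(z)|\le4L(4k/N)^{\gamma_{ry}}$ for all $y$.*
2. *If the sets $I_a$, $a\in H$, are pairwise disjoint, then $P_X(\bigcup_{a\in H}B_a)\ge3|H|k/(16N)$.*

*Proof.* We first work with $\rho_r$ itself.

*Oscillation.* Item 1 is trivial if $4k\ge N$. Otherwise, Chernoff's bound applied conditionally on $Z_a$ gives $B_a\subset B(Z_a;4k/N)$, except with probability $e^{-k/4}$.

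Let $F_1$ be the set of $x$ with $Z_{a(x)}\notin B(x;k_0/N)$. Its expected mass is at most $e^{-k_0}$. Hence its mass is at most $1/N$, except with probability $Ne^{-k_0}$.

Take $x,z\in\mathcal X_0\setminus F_1$ with $z\in S_{a(x)}$. They are joined by the chain $x,Z_{a(x)},z$, or by a chain $x,Z_{a(x)},Z_{a'},Z_{a(z)},z$ with $a'\in I_{a(x)}\cap I_{a(z)}$. Applying (5) to each link gives item 1.

*Mass.* We use a compression argument (Littlestone and Warmuth, 1986). A union of $l$ balls $B_a$ is determined by $2l$ indices: a center and a boundary point for each ball. Fix these indices and condition on the corresponding points.

Suppose the union has mass below $lk/(4N)$, and let $\xi$ count the other points among $Z_1,\dots,Z_N$ that it contains. Then $E\,2^\xi\le e^{lk/4}$. If the sets $I_a$ are disjoint, then $\xi\ge lk-2l\ge3lk/4$. This has probability at most $e^{lk/4}2^{-3lk/4}\le e^{-lk/4}$.

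Summing over $l$ and the indices, all unions with disjoint $I_a$ have mass at least $lk/(4N)$, except with probability $2N^2e^{-k/4}$.

*Passing to the representative.* Condition on $Z_1,\dots,Z_N$. For $\rho\in\mathcal F$, let $F_\rho$ be the set of $x$ such that $\rho$ and $\rho_r$ disagree on some triple from $\{x,Z_1,\dots,Z_N\}$. By Sauer's lemma, these sets have at most $((3N)^3+1)^v$ traces on $2N$ points.

For the representative $\tilde\rho$, the set $F_{\tilde\rho}$ contains none of $Z_{N+1},\dots,Z_{2N}$. Lemma A.1 bounds its mass by $k_0/(32MN)$, except with probability $2((3N)^3+1)^v2^{-k_0/(64M)}$.

The two metrics have the same sets $I_a$. Outside $F_{\tilde\rho}$, they also have the same map $a(\cdot)$ and the same balls. Both items follow with $G_r=\mathcal X_0\setminus(F_1\cup F_{\tilde\rho})$. Since $k_0\ge A_0Mv\log N$, the failure probabilities sum to at most $N^{-2}$ when $A_0$ is large. ∎

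Condition on reference points for which the lemma holds for the chosen rows. Let $G$ be the intersection of the corresponding sets $G_r$. Then

$$P_X(G^c)\le\frac{k_0}{16N}=\frac\delta{16nb}\le\epsilon'.$$

At a cost of $\delta/16$ in probability, we may assume that all block points are drawn from $\mu=P_X(\cdot\mid G)$. From now on, all sets are intersected with $G$. The measure $\mu$ satisfies (H1) with constant $2C$, and item 2 becomes

$$\mu\Big(\bigcup_{a\in H}B_a\Big)\ge|H|\,p,\qquad p:=\frac k{8N}.\tag{6}$$

The next lemma replaces the doubling assumption. It says that discarding a small set cannot deprive many points of their neighbors.

**Lemma A.4.** *Let $\kappa\le1/2$. Let $U$ be measurable, and let $H_0$ be a set of indices with $\mu(S_a\cap U)\le\kappa p$ for all $a\in H_0$. Then*

$$\mu\{x\in U:a(x)\in H_0\}\le2\kappa\,\mu\Big(\bigcup_{a\in H_0}S_a\setminus U\Big).$$

*Proof.* Take a maximal $H\subset H_0$ whose sets $I_a$ are pairwise disjoint. If $a(x)\in H_0$, maximality gives $x\in S_a$ for some $a\in H$. So the left side is at most $|H|\kappa p$. By (6), the set on the right has mass at least $|H|p-|H|\kappa p\ge|H|p/2$. ∎

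#### A.2.2 Correct bands

Let $j^*$ be the least $j$ with $2Ct_j^{\beta+1}\le\epsilon/4$. Then $t_{j^*}\asymp\Delta$, and $j^*\le J$ when $A$ is large.

Fix $j\le j^*$ and $y\in\mathcal Y'$, with chosen row $r$. Write $\gamma=\gamma_{ry}$ and $\gamma'=\gamma_r$. Let $k$ be the largest power of two with $4L(4k/N)^\gamma\le s_j$, so that $p\asymp t_j^{1/\gamma}$. Such a $k$ exists and is at least $k_0$ for large $A$, because $1/\gamma\le q+\beta$ and $k_0/N\lesssim\Delta^{3+q+\beta}/A$.

Let $Q_{j,y}$ be the band built in round $j$ from this $k$, this $y$ and the representative of $\rho_r$. Let $i=i(j,y)$ be the largest index with $t_i\ge\min(1,9Lt_j^{\gamma'/\gamma})$. Then $i\le j$, and item 1 of Lemma A.3 gives

$$t_i\lesssim t_j^{\gamma'/\gamma},\qquad\zeta(x)\le t_j\ \Longrightarrow\ S_{a(x)}\subset\{\zeta\le t_i\}.\tag{7}$$

We work on the intersection of the following events.

**(E1)** Every $Q_{j,y}$ contains $\eta(x)$ for all $x\in G$.

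Membership in a patch is decided before the label is seen. The Azuma–Hoeffding inequality therefore applies to $\mathbb 1_{Y=y}-\eta_y(X)$ over the first $h_j$ exploration points of a patch. The probability that these points exist and that their average exceeds $s_j$ in absolute value is at most $2e^{-2h_js_j^2}\le2N^{-4}$. The bias is at most $s_j$ by Lemma A.3.

**(E2)** For every $(j,y,a)$ with $m\,\mu(S_a\cap U_i)/(\mu(U_i)+1/b)\ge2h_j$, at least $h_j$ exploration points of round $i=i(j,y)$ lie in $S_a$.

By (3) and Chernoff's bound, each such statement fails with probability at most $N^{-4}$.

**(E3)** In every round, the conclusion of Proposition 5.1 holds for each correct band $Q_{j,y}$ built so far.

Since $N\ge A_0Mnb/\delta$, a union bound shows that all failure probabilities, including those of Section A.2.1, sum to at most $\delta$.

For $0\le j\le J$, define

$$d_j(x)=\sum_{i\le j\wedge j^*}\ \sum_{y\in\mathcal Y'}\operatorname{dist}(\hat\eta_j(x),Q_{i,y}(x)).$$

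Let $|\mathcal Q|$ now denote the final number of bands, and put

$$\theta=\frac{32M^2(J+1)^2\log(N^4|\mathcal Q|)}m\lesssim\frac{v\log^4N}n.$$

By (E3) and the Cauchy–Schwarz inequality,

$$\int_{U_j}d_j^2\,d\mu\le\theta\,(\mu(U_j)+1/b),\qquad\int\max_{i\le b}(\mathbb 1_{U_j}d_j^2)(x_i)\,d\mu^{\otimes b}\le\theta|\mathcal Q|.\tag{8}$$

#### A.2.3 Control of the undecided region

Put $\kappa=1/(2M(J+1))$. We track three kinds of exceptional points.

- *Points decided too early.* For $j\le j^*$, let $E_j=\{\zeta\le t_j\}\setminus U_j$ and $e_j=\max_{i\le j}\mu(E_i)$.
- *Points deprived of neighbors.* For $j\le j^*$, let $D_j$ be the set of $x\in U_j$ with $\zeta(x)\le t_j$ such that, for some $y\in\mathcal Y'$, the patch used by $Q_{j,y}$ satisfies $\mu(S_{a(x)}\cap U_{i(j,y)})\le\kappa p$.
- *Points far from a correct band.* For $j\le J$, let $W_j=\{x\in U_j:d_j(x)>t_{j\wedge j^*}/8\}$ and $T_j=\int_{W_j}\min(d_j,1)\,d\mu$.

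By (6), $D_0=\emptyset$. Apply Lemma A.4 with $U=U_{i(j,y)}\supset U_j$, use (7), and sum over $y$. This gives

$$\mu(D_j)\le\frac{e_j}{J+1}.\tag{9}$$

**Lemma A.5.** *There is a constant $A_1$, independent of $A$, such that the following hold when $A$ is large.*

- **(P1)** *For $j\le j^*$: $\mu(U_j)+1/b\le A_1t_j^\beta$ and $e_j\le24\epsilon'/t_j$.*
- **(P2)** *For $j\le j^*$: if $x\in U_j\setminus D_j$ and $\zeta(x)\le t_j$, then $\|\hat\eta_{j'}(x)-\eta(x)\|_\infty\le d_{j'}(x)+t_j/8$ for all $j'\ge j$.*
- **(P3)** *For $j\le J$: $T_j\le\epsilon'$.*

*Proof.* We argue by induction on $j$. Property (P1) holds for $j=0$.

*(P1) up to round $j$ implies (P2) at round $j$.* Take $x$ as in (P2), $y\in\mathcal Y'$ and $i=i(j,y)$. By (7),

$$\frac{m\,\mu(S_{a(x)}\cap U_i)}{\mu(U_i)+1/b}\ge\frac{m\kappa p}{A_1t_i^\beta}\gtrsim\frac{n\,t_j^{(1-\beta\gamma')/\gamma}}{\log^2N}\ge\frac{n\,t_j^q}{\log^2N}.$$

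The first term of (4) makes the left side at least $2h_j$. By (E1) and (E2), every $u\in Q_{j,y}(x)$ then satisfies $|u_y-\eta_y(x)|\le4s_j$. The error on the remaining class is at most the sum of the other errors. Since $4Ms_j=t_j/8$, (P2) follows.

*(P1) at round $j\wedge j^*$ implies (P3) at round $j$.* Let $t=t_{j\wedge j^*}$. The regions $U_j$ are nested, so (8) gives

$$T_j\le\frac8t\int_{U_j}d_j^2\,d\mu\le8A_1\theta\,t^{\beta-1}.\tag{10}$$

If $\beta\le1$, this is $\lesssim\theta\epsilon\Delta^{-2}$. If $\beta>1$ and $K\ge1/\epsilon$, it is $\lesssim\theta$. In both cases, the second term of (4) makes it at most $\epsilon'$.

Now let $\beta>1$ and $K<1/\epsilon$. Suppose first that $t^2\ge128\,\theta|\mathcal Q|$. By (8) and Markov's inequality, a block meets $W_j$ with probability at most $1/2$. Then (3) gives $T_j\le\mu(W_j)\le1/b\le\epsilon'$.

Otherwise, (10) gives $T_j\lesssim\theta^{(\beta+1)/2}|\mathcal Q|^{(\beta-1)/2}$. So $T_j\le\epsilon'$ once $1/\theta$ exceeds a large multiple of

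$$\epsilon'^{-\frac2{\beta+1}}|\mathcal Q|^{\frac{\beta-1}{\beta+1}}\lesssim\Delta^{-2}K^{\frac{\beta-1}{\beta+1}}\log^2N,$$

where we used (2). The budget condition ensures this.

*All three properties up to round $j<j^*$ imply (P1) at round $j+1$.* We claim that

$$E_{j+1}\subset E_j\cup D_j\cup W_j,\qquad U_{j+1}\subset\{\zeta\le4t_j\}\cup W_j\cup\bigcup_{i\le j}D_i.\tag{11}$$

Take $x\in E_{j+1}\setminus(E_j\cup D_j)$. Then $x\in U_j$, $\zeta(x)\le t_j/2$ and $\zeta(\hat\eta_j(x))>t_j$. The error of $\hat\eta_j$ at $x$ therefore exceeds $t_j/4$, and (P2) gives $x\in W_j$.

Next take $x\in U_{j+1}\setminus\bigcup_{i\le j}D_i$ with $\zeta(x)>4t_j$. The error of $\hat\eta_j$ at $x$ is at least $(\zeta(x)-t_j)/2\ge3\zeta(x)/8$. Apply (P2) at the round $i<j$ for which $t_i/2<\zeta(x)\le t_i$. It bounds the error by $d_j(x)+\zeta(x)/4$. Hence $d_j(x)\ge\zeta(x)/8$, and $x\in W_j$. This proves (11).

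By (P3), $\mu(W_j)\le8\epsilon'/t_j$. With (9) and (11), this gives

$$e_{j+1}\le\Big(1+\frac1{J+1}\Big)e_j+\frac{8\epsilon'}{t_j}.$$

The same recursion holds at earlier rounds, and $e_0=0$. Therefore $e_{j+1}\le3\sum_{i\le j}8\epsilon'/t_i\le24\epsilon'/t_{j+1}$. Similarly,

$$\mu(U_{j+1})+1/b\le2C(4t_j)^\beta+33\epsilon'/t_j\lesssim t_{j+1}^\beta,$$

because $\epsilon'\lesssim t_j^{\beta+1}$. The implied constant depends only on $C$ and $\beta$, and it determines $A_1$. ∎

#### A.2.4 Excess risk

Let $x$ be labeled in round $j$, and suppose its regret $\operatorname{reg}(x)=\max_y\eta_y(x)-\eta_{\hat f(x)}(x)$ is positive. Let $i$ be the largest index at most $j\wedge j^*$ with $\zeta(x)\le t_i$ and $x\notin D_i$. It exists because $i=0$ qualifies.

Comparing $\hat f(x)$ with a Bayes label and using (P2), we get

$$\zeta(x)\le\operatorname{reg}(x),\qquad\operatorname{reg}(x)+\zeta(\hat\eta_j(x))\le2d_j(x)+t_i/4.$$

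If $d_j(x)>t_i/8$, then $x\in W_j$ and $\operatorname{reg}(x)\le4\min(d_j(x),1)$.

Otherwise $\zeta(x)$, $\operatorname{reg}(x)$ and $\zeta(\hat\eta_j(x))$ are all at most $t_i/2$. There are three cases.

- If $i<j\wedge j^*$, then $x\in D_{i+1}$ by the maximality of $i$, and $\operatorname{reg}(x)\le t_{i+1}$.
- The case $i=j<j^*$ is impossible, since $x$ would have remained in $U_{j+1}$.
- If $i=j^*$, then $\zeta(x)\le\operatorname{reg}(x)\le t_{j^*}$.

Adding these contributions and using (9) and Lemma A.5,

$$\begin{aligned}\mathcal E(\hat f)&\le P_X(G^c)+4\sum_{j\le J}T_j+\sum_{i\le j^*}t_i\,\mu(D_i)+2Ct_{j^*}^{\beta+1}\\&\le\epsilon'+4(J+1)\epsilon'+24\epsilon'+\epsilon/4\le\epsilon.\end{aligned}$$

This proves Theorem 5.1. ∎

### A.3 Proof of Theorem 5.2

The notation of Section 3.4 is not used here, except for $\Delta$. Constants depend only on $(\Gamma,\beta)$.

#### A.3.1 A ladder around the center of the simplex

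We construct a distribution in which the margin can grow quickly in every metric, by moving only the two roughest classes of that metric.

For each row $r$, choose two classes $y_r\ne y_r'$ whose exponent is $\gamma_r$. Fix an integer $J\ge1$, and put $b_0=8^V$ and $t=b_0^{-J}/(8M)$. Let

$$\lambda_r(j)=8^{-r}b_0^{-j}/M\quad\text{for }j<J,\qquad\lambda_r(J)=0.$$

For $\mathbf j\in\{0,\dots,J\}^V$, write $\underline j=\min_rj_r$ and define

$$\eta^0(\mathbf j)=\Big(\frac1M,\dots,\frac1M\Big)+\sum_r\lambda_r(j_r)(\mathbf e_{y_r}-\mathbf e_{y_r'}),\qquad\nu(\mathbf j)\propto b_0^{-\beta\underline j}\prod_r(1+j_r-\underline j)^{-2}.$$

Call $o=(J,\dots,J)$ the center. If $\beta=0$, we instead keep only the point $o$ and give it mass 1.

For fixed $\underline j$, the products sum to at most $(\pi^2/6)^V$. Hence the normalizing constant is of order 1, and

$$\nu(o)\asymp t^\beta,\qquad\nu(\underline j\ge l)\lesssim b_0^{-\beta l}.\tag{12}$$

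**Lemma A.6.** *For every $\mathbf j$, every row $r$ and every $p\in(0,1]$, there is $\mathbf j'$ with*

$$|\eta^0_y(\mathbf j')-\eta^0_y(\mathbf j)|\le\tfrac17p^{\gamma_{ry}}\ \text{ for all }y,\qquad\nu(\mathbf j')\gtrsim\frac{p^{\beta\gamma_r}}{\log^{2V}(e/p)}\gtrsim p.$$

*Proof.* If $\beta=0$, take $\mathbf j'=\mathbf j$. Otherwise let $l=\lceil\log_{b_0}(1/p)\rceil$ and $l'=\lceil\gamma_r\log_{b_0}(1/p)\rceil\le l$. Set $j_r'=\min(j_r,l')$, and $j'_{r'}=\min(j_{r'},l)$ for $r'\ne r$.

The $r$-th term of $\eta^0$ moves by at most $8^{-r}p^{\gamma_r}$, and it involves only classes with exponent $\gamma_r$. Each other term moves by at most $8^{-r'}p\le8^{-r'}p^{\gamma_{ry}}$. This proves the first claim.

We have $\min_{r'}j'_{r'}\le l'$, and all coordinates of $\mathbf j'$ are at most $l$. So $\nu(\mathbf j')\gtrsim b_0^{-\beta l'}(1+l)^{-2V}$. The last inequality of the lemma uses $\beta\gamma_r<1$. ∎

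#### A.3.2 The hard distributions

Take $g\ell$ copies of the ladder, each of weight $1/(2g\ell)$, with signs $\sigma_i$ as in Lemma A.2. Add two reference copies, each of weight $1/4$, with fixed signs $+$ and $-$. On copy $i$, set

$$\eta^\sigma(\mathbf j,i)=\eta^0(\mathbf j)+\sigma_it\,(\mathbf e_1-\mathbf e_2).$$

*Margin.* The nonzero coefficients among $\lambda_1(j_1),\dots,\lambda_V(j_V),t$ are distinct negative powers of 8, divided by $M$. If $\lambda$ is the largest, the others sum to at most $\lambda/7$. So all class probabilities are at least $6/(7M)$, and $\zeta\ge5\lambda/7\gtrsim b_0^{-\underline j}$. By (12), (H1) holds for $C$ large enough.

*Cost of errors.* Bounding the Kullback–Leibler divergence by the chi-square divergence shows that Lemma A.2 applies with $\chi=10Mt^2$.

At $(o,i)$, the Bayes label is 1 or 2 according to $\sigma_i$, and every other label has regret at least $t$. Guess $\sigma_i=+$ exactly when $\hat f(o,i)=1$. Each misidentified group then costs at least $t\nu(o)/(2g\ell)$. So if $n\le g\ell/(2560Mt^2)$, there is a $\sigma$ under which $\mathcal E(\hat f)\ge t\nu(o)/(16\ell)$ with probability at least $1/7$.

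There is a constant $c_1>0$ such that, whenever $\ell\le c_1/\epsilon$, we can choose $J$ with $t\nu(o)/(16\ell)>\epsilon$ and $t\asymp(\ell\epsilon)^{1/(\beta+1)}$. With this choice, a successful learner needs

$$n\gtrsim g\ell\,(\ell\epsilon)^{-2/(\beta+1)}.\tag{13}$$

*Metrics.* Let $\gamma_0$ be the smallest positive entry of $\Gamma$. For a set $\Sigma$ of sign patterns, define

$$\rho_r^\Sigma(x,z)=\max_{\sigma\in\Sigma}\ \max_{y:\gamma_{ry}>0}|\eta^\sigma_y(x)-\eta^\sigma_y(z)|^{\gamma_0/\gamma_{ry}},$$

where an empty maximum is 0. This is a pseudometric, since the powers are at most 1. Suppose that for all $x$, all $r$ and all $p\in(0,1]$,

$$P_X\big\{z:|\eta^\sigma_y(x)-\eta^\sigma_y(z)|\le p^{\gamma_{ry}}\text{ for all }y\text{ and all }\sigma\in\Sigma\big\}\gtrsim p.\tag{14}$$

Then (H2) holds for every $\sigma\in\Sigma$ when $L$ is large enough. Indeed, if $\rho_r^\Sigma(x,z)=p^{\gamma_0}>0$, then $|\eta_y^\sigma(x)-\eta_y^\sigma(z)|\le p^{\gamma_{ry}}$. The open ball of radius $p^{\gamma_0}$ around $x$ contains the set in (14) for $p/2$, so its mass is $\gtrsim p$. If $\rho_r^\Sigma(x,z)=0$, there is nothing to check.

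#### A.3.3 The first term

Number the classes so that $q_1(\beta),q_2(\beta)\ge q(\beta)$. With $\bar\gamma_r=\max(\gamma_{r1},\gamma_{r2})$, this means that

$$\frac{1-\beta\gamma_r}{\bar\gamma_r}\ge q(\beta)\quad\text{for every }r.\tag{15}$$

Take $\ell=2$ and $g=\lfloor t^{-q(\beta)}/\log^{2V}(1/t)\rfloor$, which is at least 1 for small $\epsilon$. Let $\Sigma$ contain all sign patterns. The $V$ metrics $\rho_r^\Sigma$ do not depend on $\sigma$, so they may be revealed to the learner.

We verify (14) at $x=(\mathbf j,i)$, with $\mathbf j'$ given by Lemma A.6. If $p^{\bar\gamma_r}\ge4t$, a change of sign moves each coordinate $y\in\{1,2\}$ by $2t\le\frac12p^{\gamma_{ry}}$. The set in (14) then contains $\mathbf j'$ in every copy, so its mass is at least $\nu(\mathbf j')\gtrsim p$.

Otherwise $\bar\gamma_r>0$ and $p<p_r:=(4t)^{1/\bar\gamma_r}$. The set contains $(\mathbf j',i)$, whose mass is at least $\nu(\mathbf j')/(4g)$. Since $\beta\gamma_r<1$,

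$$\frac{\nu(\mathbf j')}p\gtrsim\frac{p^{-(1-\beta\gamma_r)}}{\log^{2V}(e/p)}\gtrsim\frac{p_r^{-(1-\beta\gamma_r)}}{\log^{2V}(e/p_r)}\gtrsim g,$$

where the last step uses (15). So (14) holds, and (13) gives $n\gtrsim\Delta^{-2-q(\beta)}/\log^{2V}(1/\epsilon)$.

#### A.3.4 The second term

If $K<2V$, the first term of (4) dominates, so assume $K\ge2V$. Take $\ell=2$ if $\beta\le1$, and $\ell=\lfloor\min(K/V,c_1/\epsilon)\rfloor$ otherwise. Let

$$g=\Big\lfloor\frac{\log(K/V)}{\log\ell}\Big\rfloor\gtrsim\frac{\log K}{\log(1/\epsilon)}.$$

Let $\mathcal F$ consist of the metrics $\rho_r^{\{\sigma\}}$. There are at most $V\ell^g\le K$ of them.

For $\Sigma=\{\sigma\}$, the set in (14) contains the point $\mathbf j'$ of the reference copy with sign $\sigma_i$. That point has mass $\nu(\mathbf j')/4\gtrsim p$, so (14) holds. Now (13) gives the second term of (4), up to a factor $\log(1/\epsilon)$.

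Taking the harder of the two constructions proves Theorem 5.2. ∎

### A.4 Proof of Theorem 5.3

*Upper bound.* There are $M-1$ classes $y$ that each have a row with $\gamma_{ry}\ge1/q(0)$. Estimate each such $\eta_y$ by the frequency of $y$ among the $k$ nearest neighbors in that metric, breaking ties by index. Take $k$ to be a large multiple of $\Delta^{-2}\log\frac1{\epsilon\delta}$. Estimate the last class by subtraction, and predict the class with the largest estimate.

Let $n\ge2k\Delta^{-q(0)}$ and fix $x\in\mathcal X_0$. By Chernoff's bound, (5) with $p=\Delta^{q(0)}$, and Hoeffding's inequality, all estimates at $x$ have error $O(\Delta)$ except with probability $\epsilon\delta$.

By Markov's inequality, the points where this fails have mass at most $\epsilon$, with probability at least $1-\delta$. Elsewhere the regret is $O(\Delta)$, and it vanishes unless $\zeta=O(\Delta)$. By (H1), the excess risk is $O(\epsilon)$. Rescaling $\epsilon$ gives the claim.

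*Lower bound.* Number the classes so that $\gamma_{r1},\gamma_{r2}\le1/q(0)$ for all $r$. Our standing assumption gives $q(0)>\beta$. Use the construction of Section A.3.2 with $\ell=2$, $g=\lceil t^{\beta-q(0)}\rceil$ and $\Sigma$ containing all patterns. This time, add the term $\sigma_it(\mathbf e_1-\mathbf e_2)$ only at $\mathbf j=o$. The margin bound and the cost of errors are unchanged.

If $p\ge(4t)^{q(0)}$, the set in (14) contains $\mathbf j'$ in every copy, as before. For smaller $p$ there are two cases.

- A point $(o,i)$ itself has mass $\gtrsim t^\beta/g\gtrsim p$.
- For $\mathbf j\ne o$, the function $\eta^\sigma$ takes the same value at all copies of $\mathbf j$. Together they have mass $\nu(\mathbf j)\gtrsim t^\beta/\log^{2V}(1/t)\gtrsim p$.

So (14) holds.

Only labels at centers depend on $\sigma$. A random sample of size $n$ contains at most $100n\nu(o)$ such labels, except with probability $1/100$. The passive learner can therefore be simulated by an active learner with that budget. Since $1/7-1/100>1/8$, the argument for (13) gives $n\nu(o)\gtrsim g/t^2$. That is, $n\gtrsim\Delta^{-2-q(0)}$. ∎

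### A.5 Proof of Proposition 6.1

Classes 1 and 3 have the two largest probabilities. So $\zeta=|\phi(x)-z/4|$, and $P_X(\zeta\le\tau)\le8\tau$.

For small $t$, split $[0,1]^d$ into $2g\asymp t^{-d/\alpha}$ equal cubes. Put $\phi=\frac18+t\sum_i\sigma_i\psi_i$. Here $\psi_i$ is a rescaling of a fixed Lipschitz bump with values in $[0,1]$, supported in cube $i$ and equal to 1 on the concentric cube of half the side. With a suitable constant in the choice of $g$, the function $\phi$ is $\alpha$-Hölder with constant 1. Lemma A.2 applies with $\ell=2$ and $\chi\lesssim t^2$.

The set $\{\psi_i=1,\ |z/4-1/8|\le t/2\}$ has mass $\gtrsim t/g$. On this set the margin is at least $t/2$, and the Bayes label is 1 or 3 according to $\sigma_i$. Guess $\sigma_i=+$ when $\hat f=1$ on more than half of the set. A wrong guess then costs $\gtrsim t^2/g$.

Unless $n\gtrsim g/t^2$, the excess risk is therefore $\gtrsim t^2$ with probability at least $1/7$, for some $\sigma$. Taking $t$ to be a large multiple of $\sqrt\epsilon$ gives $n\gtrsim\epsilon^{-(2\alpha+d)/(2\alpha)}$. ∎
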